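# The Optimal Phase Transition for Box-Constrained Recovery of Binary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased random circulant matrices recover binary signals along a phase transition that is symmetric in the numbers of zeros and ones. We ask for the best phase transition that any matrix can have. For signals with independent bits and arbitrary probabilities $p_1,\dots,p_N$, it lies at $\Delta=2\sum_ip_i(1-p_i)$ measurements, up to $O(\sqrt\Delta)$. After sorting the coordinates, it is attained by biased partial circulant matrices with a low-pass generator. For $s$-sparse signals the optimal curve is the parabola $2s(N-s)/N$. We further show that this parabola can be approached with a stability constant independent of $N$.

## 1 Introduction

Compressed sensing reconstructs a vector $x_0\in\mathbb R^N$ from $M<N$ linear measurements $y=Ax_0$ by using prior knowledge. If $x_0$ is binary, the simplest way to use this knowledge is to search in the box $[0,1]^N$. Flinth and Keiper [FK] showed that for biased random matrices the box alone suffices, and that sparse and dense signals then behave alike. Keiper [K] extended this to biased partial random circulant and Toeplitz matrices, with $M\gtrsim\min(s,N-s)\log N$ rows for a signal with $s$ ones. The experiments in [K] show a symmetric phase transition whose top is at $M=N/2$.

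There the circulant structure is a restriction imposed by applications, and the aim is to do as well as with unstructured random matrices. We ask whether the observed curve is the right target:

*What is the lowest phase transition that any measurement matrix can have, and can a biased partial circulant matrix attain it?*

The optimal number of measurements turns out to be twice the variance of the number of ones in the signal.

### 1.1 Preliminaries

We write $[N]=\{1,\dots,N\}$ and identify this set with $\mathbb Z_N$ when convenient. The columns of $A\in\mathbb R^{M,N}$ are $a_1,\dots,a_N$. The symbol $\mathbb 1$ denotes the all-ones matrix, and $\mathbb 1_S$ the indicator vector of $S$. Besides the usual norms $\|\cdot\|_p$ we use $\|f\|_{L^p}=N^{-1/p}\|f\|_p$.

The *spectrum* of $f\in\mathbb R^N$ is the support of its discrete Fourier transform. For $\Lambda=-\Lambda\subset\mathbb Z_N$, let $P_\Lambda$ be the orthogonal projection onto the vectors with spectrum in $\Lambda$. Finally,
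$$J(x)=|\{i\in\mathbb Z_N:x_i\ne x_{i+1}\}|$$
is the number of cyclic jumps of a binary vector. It is always even.

### 1.2 Reconstruction of Binary Signals

The programs studied in [FK, K] are box-constrained basis pursuit,
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y,\ x\in[0,1]^N,\tag{1}$$
and box-constrained least squares,
$$\min\|Ax-y\|_2\quad\text{subject to}\quad x\in[0,1]^N.\tag{2}$$
We say that $A$ *recovers* $x_0$ if no other point of the box has the same measurements. This is equivalent to $x_0$ being the unique solution of (2) for $y=Ax_0$, and it implies the same for (1).

**Proposition 1.1** ([FK], Propositions 2.3 and 3.1). *The matrix $A$ recovers $\mathbb 1_S$ if and only if there is $\nu\in\mathbb R^M$ with $\langle\nu,a_i\rangle<0$ for $i\in S$ and $\langle\nu,a_i\rangle>0$ for $i\notin S$.*

For Gaussian matrices, the phase transition of (1) lies at
$$\Delta_{\rm bin}(s)=\inf_{\tau\ge0}\big\{s\,\mathbb E(\tau-Z)_+^2+(N-s)\,\mathbb E(Z-\tau)_+^2\big\},\qquad Z\sim\mathcal N(0,1),\tag{3}$$
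see [Sto, KKLP]. This is about $2s\log(N/s)$ when $s\ll N$.

For arbitrary matrices, Proposition 1.1 turns recovery into linear separability. Cover's theorem [C] then shows that fair bits require about $N/2$ measurements, as used by Mao [Ma]. For biased bits it is no longer enough to count the separable sets, because their probabilities differ.

Separable sets of a given size have been studied through McMullen's Upper Bound Theorem [Mc], random sampling [CS] and the generalized upper bound conjecture [W, SW]. These tools are suited to identically distributed bits (see Remark 2.5). When the $p_i$ differ, the probability of a set is not a function of its size, and we need a weighted upper bound theorem.

### 1.3 Biased Low-Pass Circulant Matrices

For $b\in\mathbb R^N$ and $\Theta\subset[N]$, let $\Phi_\Theta(b)$ consist of the rows with indices in $\Theta$ of the circulant matrix $(b_{l-k})_{k,l\in\mathbb Z_N}$. As in [K], we consider
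$$A=\mu\mathbb 1+\Phi_\Theta(b),\qquad\mu>0.\tag{4}$$
We call $A$ *low-pass* if $M=|\Theta|=2m+1$ and the spectrum of $b$ is exactly $\{\pm1,\dots,\pm m\}$. The set $\Theta$ is arbitrary. For example, $b$ may be a Gaussian generator that has been passed through an ideal filter.

### 1.4 Main Result

**Theorem 1.2.** *Let $x_0\in\{0,1\}^N$ have independent entries with $\mathbb P(x_0(i)=1)=p_i$. Put*
$$\Delta=2\sum_{i=1}^Np_i(1-p_i),\qquad\Gamma=\sum_{i\in\mathbb Z_N}(p_{i+1}-p_i)^2,$$
*and assume $\Delta>0$.*

*i) Every matrix $A\in\mathbb R^{M,N}$ with $M\le\Delta$ satisfies*
$$\mathbb P(A\text{ recovers }x_0)\le2\exp\Big(-\frac{(\Delta-M)^2}{16\Delta}\Big).$$

*ii) Every low-pass matrix (4) with $M\ge\Delta+\Gamma+t$, where $t\ge0$, satisfies*
$$\mathbb P(A\text{ recovers }x_0)\ge1-\exp\Big(-\frac{t^2}{4\Delta+2t}\Big).$$

*For noisy measurements the following holds.*

*iii) Let $\rho\in(0,1)$, $2\rho(1-\rho)<\delta<1$ and $\varepsilon>0$. There is $C=C(\rho,\delta,\varepsilon)$ such that for all large $N$ some matrix (4), with entries in $[0,1]$ and at most $\delta N$ rows, has the following property. For all but an $\varepsilon$-fraction of the binary signals $x_0$ with $\lfloor\rho N\rfloor$ ones, and for every noise vector $\eta$, every solution $x_*$ of (2) with $y=Ax_0+\eta$ satisfies*
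$$\|x_*-x_0\|_2\le\|x_*-x_0\|_1\le C\|\eta\|_2.$$

The matrix in Part i) may be designed with full knowledge of the $p_i$. If the $p_i$ are monotone, then $\Gamma\le2$, and monotonicity can always be arranged by permuting columns. So Parts i) and ii) locate the optimal transition at $\Delta+O(\sqrt\Delta)$ as $\Delta\to\infty$, uniformly over all product distributions and all $N$.

The optimal curve for the signal model in the experiments of [K] follows.

**Corollary 1.3.** *Let $x_0$ be uniformly distributed among the binary signals with $s$ ones, where $0<s<N$. Then Parts i) and ii) hold with*
$$\Delta=\frac{2s(N-s)}N,\qquad\Gamma=0,$$
*and with both exponential terms multiplied by $2\sqrt\Delta$.*

*In both signal models, the bound of Part i), with $M+1$ in place of $M$, also bounds the probability that $x_0$ is the unique solution of (1). This remains true if $\|x\|_1$ is replaced by $\sum_if_i(x_i)$ with arbitrary fixed convex functions $f_i:[0,1]\to\mathbb R$.*

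Parts i) and iii) are the main contributions. Part ii) is the easy direction. Its deterministic core, that low frequencies determine a binary signal with few jumps, appears in [Ma].

## 2 Proof of Theorem 1.2

We use the following known results.

**Theorem 2.1.**

*a) (Pajor [P]) A family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets. Here $F$ is shattered if every subset of $F$ has the form $S\cap F$ with $S\in\mathcal F$.*

*b) (See [McD]) If martingale differences $D_i$ satisfy $|D_i|\le c$, and their conditional variances sum to at most $v$, then $\mathbb P(\sum D_i\ge t)\le\exp(-t^2/(2v+2ct/3))$. If a function of independent variables changes by at most $c_i$ when its $i$-th argument changes, then it deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum c_i^2)$.*

*c) (Spielman and Srivastava [SS]) Let $Q$ be an orthogonal projection of rank $d$ on $\mathbb R^N$, and let $0<\vartheta<1$. There is $\Sigma\subset[N]$ with $|\Sigma|\ge\lfloor\vartheta^2d\rfloor$ such that $\|Qw\|_2^2\ge(1-\vartheta)^2(d/N)\|w\|_2^2$ for all $w$ supported on $\Sigma$.*

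*d) (Spencer [Sp]) For every $B\in[-1,1]^{N,N}$ there is $\epsilon\in\{\pm1\}^N$ with $\|B\epsilon\|_\infty\le C_0\sqrt N$, where $C_0$ is universal.*

For $v=(v_1,\dots,v_n)$ in $\mathbb R^M$, call $G\subset[n]$ *separable* if some linear functional is negative on $v_i$ for $i\in G$ and positive on all other $v_i$. Define the simplicial complex
$$K(v)=\{F\subset[n]:\text{every subset of }F\text{ is separable}\}.$$
If the $v_i$ are the vertices of a simplicial polytope in homogeneous coordinates, then $K(v)$ contains all its proper faces. Part i) rests on the following weighted upper bound theorem.

**Proposition 2.2.** *Let $v_1,\dots,v_n\in\mathbb R^M$, and let $F$ contain each $i\in[n]$ independently with probability $q_i\in(0,1)$. For $0<\lambda\le1/4$,*
$$\mathbb P(F\in K(v))\le2\exp\Big(\frac{\lambda M}2-\lambda e^{-\lambda}\sum_{i=1}^n\frac{q_i}{1+q_i}\Big).$$

As in Stanley's proof of the Upper Bound Theorem [Sta], we count monomials modulo linear forms. Fully generic forms mix variables of different weights, so we use forms whose supports make a staircase. Block-structured forms occur in [BN, KNN].

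The next lemma supplies the algebraic input. Its proof combines van Kampen's obstruction [vK] with the differentiation argument in characteristic two of Papadakis and Petrotou [PP], see also [APP]. Anisotropy and the van Kampen class are also combined in [LR] to bound face numbers, and we do not claim this mechanism as new. What we add is the staircase and the weighted count that it permits.

Fix indices $1\le i_1<\dots<i_{2j}\le n$, called *pivots*. Let $z_{ri}$, for $r\in[2j]$ and $i\le i_r$, be independent indeterminates over $\mathbb F_2$, and let $\mathbb k$ be the field they generate. Put $z_{ri}=0$ for $i>i_r$, and
$$\theta_r=\sum_{i\le i_r}z_{ri}X_i\in\mathbb k[X_1,\dots,X_n].$$
Let $I$ be the ideal spanned by the monomials whose support is not in $K(v)$.

**Lemma 2.3.** *Suppose $M\le2j-1$. If $l_r\le i_{2r-1}$ for all $r\in[j]$, then*
$$X_{l_1}\cdots X_{l_j}\in I+(\theta_1,\dots,\theta_{2j}).$$
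*Repetitions among the $l_r$ are allowed.*

*Proof.* Let $W$ be the space of linear functionals on forms of degree $j$ that vanish on the degree $j$ part of $(\theta_1,\dots,\theta_{2j})$. We must show that every $\omega\in W$ that also vanishes on $I$ satisfies $\omega(X_{l_1}\cdots X_{l_j})=0$.

For a $j$-set $\sigma$, write $\omega_\sigma=\omega(X^\sigma)$, where $X^\sigma=\prod_{i\in\sigma}X_i$. For a $2j$-set $T$, let $[T]$ be the minor of $z=(z_{ri})$ with columns $T$. Signs play no role in characteristic two.

If $\sigma'$ and $\tau$ are disjoint, of sizes $j-1$ and $j$, then every $\omega\in W$ satisfies
$$\sum_{i\notin\sigma'\cup\tau}\omega_{\sigma'\cup i}\,[\sigma'\cup\tau\cup i]=0.\tag{5}$$
Indeed, expansion along column $i$ shows that $\sum_i[\sigma'\cup\tau\cup i]X_i$ is a linear combination of the $\theta_r$. Multiply it by $X^{\sigma'}$ and apply $\omega$.

**An invariant quadratic form.** Let $u=(u_1,\dots,u_n)$ be vectors in $\mathbb R^{2j-1}$, any $2j-1$ of which are independent. Each $2j$-set carries a linear dependence, unique up to scaling, whose signs split the set into two parts. Let $\mathcal R(u)$ be the set of unordered pairs $\{\sigma,\tau\}$ arising in this way with $|\sigma|=|\tau|=j$. For $\omega\in W$ put
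$$Q(\omega)=\sum_{\{\sigma,\tau\}\in\mathcal R(u)}\omega_\sigma\,\omega_\tau\,[\sigma\cup\tau].$$

This does not depend on $u$. To see it, join two configurations by a generic path. At each of finitely many times, the determinant of a single $(2j-1)$-set $U$ changes sign, while all other determinants are nonzero.

By Cramer's rule, in the dependence on $U\cup i$ only the coefficient of $i$ changes sign. The signs on $U$ are those of the dependence of $U$ at that time. If they split $U$ into parts $\sigma',\tau$ of sizes $j-1,j$, then $\{\sigma'\cup i,\tau\}$ enters or leaves $\mathcal R$ for every $i\notin U$. The resulting change of $Q$ is $\omega_\tau$ times (5), hence zero. For other sizes, $\mathcal R$ does not change.

**Computation of $Q$.** On the moment curve, the signs of each dependence alternate. Therefore $Q(\omega)=L(\omega,\omega)$, where
$$L(\omega,\omega')=\sum_{T=\{t_1<\dots<t_{2j}\}}\omega_{\{t_1,t_3,\dots\}}\,\omega'_{\{t_2,t_4,\dots\}}\,[T].$$
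Multiply (5) by $\omega'_\tau$ and sum over all pairs that interlace as $\tau_1<\sigma'_1<\tau_2<\dots<\sigma'_{j-1}<\tau_j$. The terms with $i<\tau_1$ give $L(\omega,\omega')$, and those with $i>\tau_j$ give $L(\omega',\omega)$. Every other term occurs twice. Hence $L$ is symmetric, and
$$Q(c\omega+c'\omega')=c^2Q(\omega)+c'^2Q(\omega').\tag{6}$$

Since $\mathbb k$ is infinite, $W$ is spanned by evaluations at points $\zeta\in\ker z$. Determinants equal permanents in characteristic two, so for such an evaluation
$$Q(\omega)=\sum_{\varphi:[2j]\to[n]\text{ injective}}\ \prod_rz_{r\varphi(r)}\zeta_{\varphi(r)}
=\sum_{\mathcal P}\prod_{B\in\mathcal P}\Big((|B|-1)!\sum_i\zeta_i^{|B|}\prod_{r\in B}z_{ri}\Big).$$
The second equality is Möbius inversion over the partitions $\mathcal P$ of $[2j]$. Blocks of size at least three give an even factor. Blocks of size one give zero because $z\zeta=0$. So only perfect matchings remain.

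Define $H_\alpha\in\mathbb F_2[z]$ by
$$\sum_{\mathcal P\text{ perfect matching}}\ \prod_{\{r,r'\}\in\mathcal P}\Big(\sum_iz_{ri}z_{r'i}X_i\Big)=\sum_{|\alpha|=j}H_\alpha X^\alpha.$$
We have shown, for evaluations, that
$$Q(\omega)=\sum_{|\alpha|=j}H_\alpha\,\omega(X^\alpha)^2.\tag{7}$$
By (6), this identity holds on all of $W$.

**Conclusion.** Embed $v$ in $\mathbb R^{2j-1}$ and perturb it to a configuration $u$ in general position. If the perturbation is small, separable sets remain separable.

If $\{\sigma,\tau\}\in\mathcal R(u)$, then $\sigma$ is not separable. Otherwise, applying a separating functional to the dependence that is negative on $\sigma$ and positive on $\tau$ would give $0>0$. Thus $X^\sigma\in I$. Consequently $Q(\omega)=0$ whenever $\omega$ vanishes on $I$.

Now apply to (7) the operator
$$\partial=\prod_{r=1}^j\frac{\partial}{\partial z_{2r-1,l_r}}\frac{\partial}{\partial z_{2r,l_r}}.$$
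These variables exist because $l_r\le i_{2r-1}<i_{2r}$. Derivatives of squares vanish, so $0=\sum_\alpha(\partial H_\alpha)\,\omega(X^\alpha)^2$.

Each monomial of $H_\alpha$ contains exactly one variable from each row of $z$. Hence $\partial H_\alpha$ is the coefficient of $\prod_rz_{2r-1,l_r}z_{2r,l_r}$ in $H_\alpha$. It vanishes unless $X^\alpha=X_{l_1}\cdots X_{l_j}$. In that case it counts the matchings that pair rows assigned to the same column. Their number is $\prod_i(2\alpha_i-1)!!$, which is odd. Therefore $\omega(X_{l_1}\cdots X_{l_j})^2=0$. ∎

*Proof of Proposition 2.2.* Order the indices so that $q_1\le\dots\le q_n$. Put $j=\lfloor M/2\rfloor+1$, so that $M+1\le2j\le M+2$. Let $G=(G_1,\dots,G_n)$ have independent geometric entries, with $\mathbb P(G_i=k)=(1-q_i)q_i^k$ for $k\ge0$. Then $\operatorname{supp}G$ is distributed like $F$.

**A weighted count.** For any choice of pivots, let $\mathcal A$ be the set of $\alpha\in\mathbb N_0^n$ such that
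$$\sum_{i<i_{2r-1},\ i\text{ not a pivot}}\alpha_i\le r-1\qquad\text{for some }r\in[j].$$
We claim that
$$\mathbb P(F\in K(v))\le\mathbb P(G\in\mathcal A).\tag{8}$$

Put $Y_{i_r}=\theta_r$, and $Y_i=X_i$ for the other indices. This is an invertible triangular change of variables. So $R=\mathbb k[X]/I$ is spanned, modulo $(\theta_1,\dots,\theta_{2j})$, by the monomials in the non-pivot variables.

If such a monomial has its exponent outside $\mathcal A$, then its $r$-th smallest factor has index below $i_{2r-1}$ for every $r\in[j]$. By Lemma 2.3 it vanishes in that quotient. Membership in $\mathcal A$ does not depend on the exponents at the pivots. Induction on the degree therefore shows that the $Y^\alpha$ with $\alpha\in\mathcal A$ span $R$.

The form $\theta_r$ involves only indices $i$ with $q_i\le q_{i_r}$. Hence $Y^\alpha$ is a combination of monomials $X^\beta$ with $q^\beta\le q^\alpha$. For $c>0$, divide $R$ by the span of the monomials with $q^\beta<c$. Comparing the monomial basis of this quotient with its spanning set gives
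$$|\{\beta:\operatorname{supp}\beta\in K(v),\ q^\beta\ge c\}|\le|\{\alpha\in\mathcal A:q^\alpha\ge c\}|.$$
Integrating over $c>0$ and multiplying by $\prod_i(1-q_i)$ proves (8).

**Choice of the pivots.** Put
$$\kappa_i=\frac{q_ie^{-\lambda}}{1-q_ie^{-\lambda}}\le\frac1\lambda,\qquad w_i=\frac1{\kappa_i+1/2},\qquad\pi_i=\kappa_iw_i\ge\frac{2e^{-\lambda}q_i}{1+q_i},$$
and define $h$ by
$$2h=\sum_i\pi_i-M-3-\log(1+2/\lambda).$$
For $\lambda\le1/4$ we have $\frac\lambda2(3+\log(1+2/\lambda))\le(3+\log9)/8<\log2$. So it suffices to prove $\mathbb P(F\in K(v))\le e^{-\lambda h}$, and we may assume $h>0$.

Start with $d_0=0$ and run through $i=1,\dots,n$:

- If $d_{i-1}\ge h+1/2$, select $i$ and put $d_i=d_{i-1}-1/2$.
- Otherwise, put $d_i=d_{i-1}+\kappa_i$.

The $\kappa_i$ are nondecreasing, so $d_i\le h+1/w_i$ for all $i$. If $\xi_i$ indicates that $i$ is selected, then $\pi_i-\xi_i=w_i(d_i-d_{i-1})$. Summation by parts, with $w_{n+1}=0$, yields
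$$\sum_i(\pi_i-\xi_i)=\sum_i(w_i-w_{i+1})d_i\le hw_1+1+\log\frac{w_1}{w_n}\le2h+1+\log(1+2/\lambda).$$
Thus at least $M+2\ge2j$ indices are selected. We take the first $2j$ as pivots.

**Estimation of $\mathbb P(G\in\mathcal A)$.** Exactly $2r-2$ indices are selected before $i_{2r-1}$. The selection rule therefore gives
$$\sum_{i<i_{2r-1},\ i\text{ not a pivot}}\kappa_i\ge h+r-1.$$
So if $G\in\mathcal A$, some initial sum of the terms $\kappa_i-G_i$, taken over the non-pivots, is at least $h$. On the other hand,
$$-\log\mathbb Ee^{-\lambda G_i}=\int_0^\lambda\frac{q_ie^{-t}}{1-q_ie^{-t}}\,dt\ge\lambda\kappa_i.$$
The partial products of $e^{\lambda(\kappa_i-G_i)}$ thus form a nonnegative supermartingale starting at $1$. The maximal inequality gives $\mathbb P(G\in\mathcal A)\le e^{-\lambda h}$. ∎

*Proof of Theorem 1.2.* We begin with **Part i)**. Replacing $a_i$ by $-a_i$ and $p_i$ by $1-p_i$ changes neither $\Delta$ nor, by Proposition 1.1, the probability of recovery. By continuity we may therefore assume $0<p_i<1/2$ and $M<\Delta$.

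Let $P$ contain each $i$ independently with probability $1-2p_i$. We can generate $x_0$ by setting it to zero on $P$ and using fair bits on $P^c$.

Given $P$, apply Theorem 2.1 a) to the family of sets $S\subset P^c$ for which $\mathbb 1_S$ is recovered. If $F\subset P^c$ is shattered, then Proposition 1.1 gives $F\in K((a_i)_{i\in F\cup P})$. Let $F$ be a uniform random subset of $P^c$, and put $B=F\cup P$. It follows that
$$\mathbb P(A\text{ recovers }x_0)\le\mathbb P\big(F\in K((a_i)_{i\in B})\big).\tag{9}$$

The set $B$ contains each $i$ independently with probability $1-p_i$. Given $B$, the set $F$ contains each $i\in B$ independently with probability $q_i=p_i/(1-p_i)$. Note that $q_i/(1+q_i)=p_i$. Put $a=\lambda e^{-\lambda}$. By Proposition 2.2, the right side of (9) is at most
$$2e^{\lambda M/2}\,\mathbb E\exp\Big(-a\sum_{i\in B}p_i\Big)\le2\exp\Big(\frac{\lambda M}2-\sum_i(1-p_i)(1-e^{-ap_i})\Big).$$
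Since $1-e^{-ap_i}\ge\lambda(1-2\lambda)p_i$, this is at most
$$2\exp\big(-\lambda(\Delta-M)/2+\lambda^2\Delta\big).$$
The choice $\lambda=(\Delta-M)/(4\Delta)$ proves Part i).

We turn to **Part ii)**. The row of $A$ with index $r\in\Theta$ is
$$l\mapsto\sum_{|k|\le m}\beta_ke^{2\pi\mathrm ik(l-r)/N},$$
where $\beta_0=\mu$ and all $\beta_k$ are nonzero. The Vandermonde matrix $(e^{-2\pi\mathrm ikr/N})_{r\in\Theta,|k|\le m}$ is invertible. Hence the row space of $A$ consists of all real trigonometric polynomials of degree at most $m$.

The trigonometric polynomial
$$T_{x_0}(t)=\pm\prod_{l:\,x_0(l)\ne x_0(l+1)}2\sin\frac{\pi(t-l-1/2)}N\tag{10}$$
has degree $J(x_0)/2$. With the appropriate overall sign, it has the sign of $1-2x_0$ at every integer. By Proposition 1.1, $A$ recovers $x_0$ whenever $J(x_0)<M$.

We have
$$\mathbb EJ(x_0)=\sum_i(p_i+p_{i+1}-2p_ip_{i+1})=\Delta+\Gamma.$$
Changing one bit changes $J$ by at most $2$. When the bits are revealed in order, the martingale differences of $J$ are thus bounded by $2$, and their conditional variances are at most $4p_i(1-p_i)$. Theorem 2.1 b) with $v=2\Delta$ proves Part ii).

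It remains to prove **Part iii)**. The certificate (10) can vary enormously in size, so we use it only on short blocks. A few additional frequencies will repair the resulting defects. Put
$$\chi=1-2x_0,\qquad\delta_0=2\rho(1-\rho),\qquad\gamma=(\delta-\delta_0)/6.$$

**A bounded approximate certificate.** Let $0<\beta<1$. We show that there is $D=D(\rho,\gamma,\beta)$ such that, for a fraction $1-o(1)$ of the signals, some real $f$ with spectrum in $\Lambda_0=\{|k|\le(\delta_0+2\gamma)N/2\}$ satisfies
$$\|f\|_\infty\le D,\qquad\chi f\ge-1,\qquad\|(1-\chi f)_+\|_{L^2}\le\beta.\tag{11}$$

Let $\zeta=\beta^2/24$, and let $L$ be a large constant. For $w\in\{0,1\}^L$, define $T_w$ by (10) with $L$ in place of $N$. Call $w$ *good* if
$$J(w)\le(\delta_0+\gamma)L\qquad\text{and}\qquad\big|\log|T_w(t)|\big|\le L^{2/3}\quad\text{for all }t\in\mathbb Z.$$
The numbers $c_l=\log|2\sin(\pi(l-1/2)/L)|$ satisfy $\sum_{l=1}^Lc_l=\log2$ and $\sum_{l=1}^Lc_l^2=O(L)$. Moreover, $\log|T_w(t)|$ is the sum of $c_{t-l}$ over the jumps $l$ of $w$. For independent Bernoulli($\rho$) bits, its mean is therefore $\delta_0\log2$. Theorem 2.1 b) and a union bound over $t$ modulo $L$ show that $w$ is good with probability at least $1-\zeta$ once $L$ is large.

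Split $[N]$ into consecutive blocks of length $L$ and a shorter remainder. For independent bits, at most a fraction $2\zeta$ of the blocks are bad, except with probability exponentially small in $N$. The same holds after conditioning on having $\lfloor\rho N\rfloor$ ones, since that event has probability of order $N^{-1/2}$.

Write $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, put $d=\lfloor\gamma L/2\rfloor$, and define the window
$$V(t)=2e^{L^{2/3}}\Big(\frac{\operatorname{sinc}(t/L)}{\operatorname{sinc}(1/2-\zeta)}\Big)^{2d}.$$
It is nonnegative, and its Fourier transform is supported in $[-\gamma/2,\gamma/2]$. With $r=\operatorname{sinc}(1/2)/\operatorname{sinc}(1/2-\zeta)<1$, we have
$$V(t)\ge2e^{L^{2/3}}\quad\text{for }|t|\le(1/2-\zeta)L,\qquad V(t)\le2e^{L^{2/3}}r^{2d}\Big(\frac L{2|t|}\Big)^2\quad\text{for }|t|\ge L/2.$$

For each good block, with word $w$ and midpoint $t_0$, take the function $T_w(t)V(t-t_0)$. Let $f$ be the sum of these functions and all their translates by multiples of $N$. By Poisson summation, $f$ has spectrum in $\Lambda_0$.

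At any integer, the blocks not containing it contribute at most $6e^{2L^{2/3}}r^{2d}$ in absolute value. This is at most $1$ for large $L$. A good block containing the integer contributes a term of sign $\chi$, bounded in terms of $L$. On the central part $|t-t_0|\le(1/2-\zeta)L$ of the block, this term has size at least $2$.

Hence $f$ is bounded independently of $N$, and $\chi f\ge-1$ everywhere. For large $L$ and $N$, we also have $\chi f\ge1$ outside at most $6\zeta N$ indices. This proves (11).

**Correction of the defects.** We use a golfing scheme in the sense of Gross [G], with truncation. Let $\Lambda_1,\Lambda_2,\dots$ be independent random sets, where $\Lambda_l$ contains each class $\{k,-k\}$ independently with probability $\gamma_l=\gamma2^{-l}$. Start from $u_1=\chi(1-\chi f)_+$ and define
$$g_l=\gamma_l^{-1}P_{\Lambda_l}u_l,\qquad e_l=u_l-g_l,\qquad u_{l+1}=e_l\cdot\mathbb 1_{\{|e_l|>2^{-l-1}\}}.$$

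Given $u_l$, each coordinate of $e_l$ is a sum of independent centered terms, one for each class. The squares of their maximal absolute values sum to at most $2\gamma_l^{-2}\|u_l\|_{L^2}^2$. Hence
$$\mathbb E\big(\|e_l\|_{L^4}^4\,\big|\,u_l\big)\le12\gamma_l^{-4}\|u_l\|_{L^2}^4.$$
Also $|u_{l+1}|\le2^{l+1}e_l^2$ pointwise. Apply Markov's inequality with failure probability $\varepsilon2^{-l-1}$ at step $l$. With probability at least $1-\varepsilon/2$, we obtain
$$\|u_{l+1}\|_{L^2}\le C_112^l\|u_l\|_{L^2}^2\quad\text{for all }l,\qquad C_1=10\gamma^{-2}\varepsilon^{-1/2}.$$

Choose $\beta\le1/(144C_1)$ in (11). Induction gives $\|u_l\|_{L^2}\le\beta12^{1-l}$. So $g=\sum_lg_l$ converges, and
$$\|u_1-g\|_\infty\le\sum_l\|e_l-u_{l+1}\|_\infty\le\tfrac12.$$
Since $\chi(f+u_1)\ge1$ and $|u_1|\le2$, the vector $\psi=f+g$ satisfies
$$\chi\psi\ge\tfrac12,\qquad\|\psi\|_\infty\le D+3.\tag{12}$$
Its spectrum lies in $\Lambda=\bigcup_{l\ge0}\Lambda_l$.

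With probability $1-o(1)$ we have $|\bigcup_{l\ge1}\Lambda_l|\le2\gamma N$. By averaging, for large $N$ we can fix one symmetric set $\Lambda\ni0$ with $|\Lambda|\le(\delta-\gamma)N$ such that a certificate (12) with spectrum in $\Lambda$ exists for at least a fraction $1-\varepsilon$ of the signals.

**Construction of the matrix.** Put $\mu=1/2$ and
$$b_l=\frac1{2C_0\sqrt N}\sum_{k\in\Lambda,\ 0<k\le N/2}\epsilon_k\cos\frac{2\pi kl}N.$$
By Theorem 2.1 d), the signs can be chosen so that $\|b\|_\infty\le1/2$. The full circulant matrix $\mu\mathbb 1+\Phi_{[N]}(b)$ then has entries in $[0,1]$. Its eigenvalues vanish off $\Lambda$ and have modulus at least a constant times $\sqrt N$ on $\Lambda$.

Apply Theorem 2.1 c) to $\mathrm{Id}-P_\Lambda$, with $\vartheta^2=(1-\delta+\gamma/2)/(1-\delta+\gamma)$. For large $N$, we obtain a set $\Sigma$ with $|\Sigma|\ge(1-\delta)N$ such that $\|P_\Lambda w\|_2^2\le(1-c)\|w\|_2^2$ for $w$ supported on $\Sigma$. Here $c>0$ depends only on $\delta$ and $\gamma$.

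Passing to the adjoint, every vector with spectrum in $\Lambda$ has at least a fraction $c$ of its squared norm on $\Theta=[N]\setminus\Sigma$. The matrix $A=\mu\mathbb 1+\Phi_\Theta(b)$ thus has at most $\delta N$ rows, and for some $c'=c'(\delta,\gamma)>0$,
$$\|Aw\|_2\ge c'\sqrt N\,\|P_\Lambda w\|_2\qquad\text{for all }w\in\mathbb R^N.$$

Finally, let $w=x_*-x_0$. The box constraint gives $\chi w\ge0$, and the optimality of $x_*$ gives $\|Aw\|_2\le2\|\eta\|_2$. By (12),
$$\tfrac12\|w\|_1\le\langle\psi,w\rangle=\langle\psi,P_\Lambda w\rangle\le(D+3)\sqrt N\,\|P_\Lambda w\|_2\le\frac{2(D+3)}{c'}\|\eta\|_2.$$
This completes the proof. ∎

*Proof of Corollary 1.3.* Take $p_i=s/N$ and condition on having $s$ ones. By Stirling's bounds, this event has probability at least $(8s(N-s)/N)^{-1/2}=1/(2\sqrt\Delta)$. This gives the first statement.

For the second, let $\ell_i$ be the affine function that agrees with $f_i$ at $0$ and $1$. Append the row $(f_i(1)-f_i(0))_i$ to $A$. If the enlarged matrix does not recover $x_0$, there is a feasible $x\ne x_0$ with
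$$\sum_if_i(x_i)\le\sum_i\ell_i(x_i)=\sum_i\ell_i(x_0(i))=\sum_if_i(x_0(i)).$$
So $x_0$ is not the unique minimizer. Apply Part i) to the enlarged matrix. ∎

**Remark 2.4.** The bias cannot be dropped in Part ii). For $\mu=0$, all rows of a low-pass matrix have mean zero, so not even $x_0=0$ is recovered by (2). The value of $\mu>0$ plays no role.

**Remark 2.5.** If all $p_i$ are equal, the right side of (9) depends only on face numbers, and the Upper Bound Theorem [Mc] can be used in place of Proposition 2.2. The argument then belongs to the random sampling method of [CS]. The staircase is needed for unequal probabilities.

## 3 Numerical Comparison

The table compares the Gaussian transition (3) with the optimal one from Corollary 1.3. The entries are rounded evaluations of the two formulas, not simulations.

| $s/N$ | 0.01 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|
| Gaussian, $\Delta_{\rm bin}(s)/N$ | 0.052 | 0.256 | 0.416 | 0.500 |
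| Optimal, $2s(N-s)/N^2$ | 0.020 | 0.180 | 0.375 | 0.500 |

The curves meet at $s=N/2$, as Cover's theorem requires. As $s/N\to0$, their ratio grows like $\log(N/s)$. By Part iii), at every fixed density, this gain can be approached with an error bound of the same order in $N$ as the one in [K].

## 4 Outlook and Future Work

For every product distribution on binary signals, we have found the least number of measurements at which box-constrained recovery can succeed. Biased circulant matrices attain it once the coordinates are sorted. Three questions remain open here.

First, the matrices in Part iii) have entries in $[0,1]$. We do not know whether the parabola can be approached with entries in $\{0,1\}$, as in the Rademacher experiments of [K].

Second, our proof gives a constant $C$ that grows very quickly as $\delta$ decreases to $2\rho(1-\rho)$. The true trade-off between the number of rows and the amplification of noise would decide how much of the gain is usable in practice.

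Third, Theorem 1.2 determines the transition up to $O(\sqrt\Delta)$, but not the best success probability inside that window. It would be interesting to know whether low-pass matrices are asymptotically optimal there for every monotone sequence $(p_i)$.
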